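# Persistence of mean field equilibria in lattice loss networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss network with mobile customers of Antunes, Fricker, Robert and Tibi can have several stable mean field equilibria. On a complete graph they are only metastable.

For any number of classes, any capacity and any rates, each nondegenerate stable equilibrium is shown to become a true phase on a lattice of high enough dimension, provided that mobility is sufficiently oriented. For nearest neighbor moves on $\mathbb Z^d$ with a small probability of going backwards, and for i.i.d. initial states with law in the basin of such an equilibrium, the mean field approximation holds uniformly over all times as $d\to\infty$. Distinct equilibria give distinct stationary laws.

For long range moves in a fixed dimension, persistence is obtained under a condition on the masses of half-spaces. Two-class examples show that this condition cannot be relaxed. They also show that every integer $d\ge2$ is the smallest dimension in which some equilibrium can persist under long range moves.

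## 1. Introduction

Multistability in communication networks is mostly known through mean field models, such as those of Gibbens, Hunt and Kelly [10] and of Antunes et al. [2]. In the second one, customers of several classes travel between the nodes of a complete graph, and the limiting differential equation may have several stable points. Tibi [16] related the Lyapunov function of this equation to relative entropy and to the reversibility of a single node. Assuming a large deviation principle, she also showed that the exit times from these points are exponential in the number of nodes. Puhalskii [12] later proved that principle, together with one for the invariant distribution.

It is stressed in [16] that customers interact only locally, and it is asked there which equilibria matter in the stationary regime. This question makes sense for a large network in which each node has a bounded number of neighbors. The mean field limit does not answer it. Approximation theorems on graphs of large degree hold for a limited time [5], or reach the stationary regime in models with a single equilibrium [14]. When there are several equilibria, an infinite network contains arbitrarily large droplets of each of them. The usual expectation, formulated by Durrett and Levin [7], is that the strongest one takes over. Toom's cellular automata [17, 3] are the classical exception. They are small perturbations of monotone deterministic rules, whereas the nodes of a loss network remain random, and with general classes no order is preserved.

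The main purpose of this paper is to show that, for the model of [2], *all* nondegenerate stable equilibria survive on suitable lattices, however shallow they are (Theorem 4.1). This holds for nearest neighbor moves on $\mathbb Z^d$, when $d$ is large and backward moves are rare enough. It also holds for certain long range moves without drift, in any fixed dimension above a finite bound. The mean field approximation is then valid for all times. Neither monotonicity nor any asymptotic regime of the capacity or the rates is needed. Nondegeneracy is automatic for almost all arrival rates.

The proof attaches to each equilibrium a *tolerance*, which is the proportion of arbitrary neighbors that a node can withstand. Section 3 shows that it is positive, using the two features emphasized in [16]: reversibility of a single node, and dependence on the other nodes through mean numbers of customers only. Section 4 combines this with a version of Toom's contour argument that allows dependent errors and unbounded dimension. It also gives lower bounds on lifetimes on tori and on expanders of large fixed degree.

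The second issue, treated in Section 5, is whether dimension and asymmetry are really needed. For long range moves they are. The geometric condition of Section 4 is sharp, no fixed dimension suffices for all equilibria, and some equilibria are destroyed by all symmetric long range moves, in every dimension (Theorem 5.1).

The results do not classify all stationary laws. They do not settle the case of symmetric nearest neighbor moves, and the model of [10] is not covered. Section 2 describes the networks.

## 2. Mean field limit, lattice networks

### 2.1. The mean field equation

A node has capacity $C$. A customer of class $k\in\{1,\dots,K\}$ requires $A_k$ units, with $1\le A_k\le C$. Class $k$ customers arrive at each node at rate $\lambda_k>0$. Each one completes service at rate $\mu_k\ge0$ and moves at rate $\gamma_k\ge0$, where $\mu_k+\gamma_k>0$. A customer who finds no room, on arrival or after a move, is lost.

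Let $\mathcal X=\{n\in\mathbb N^K:\sum_kA_kn_k\le C\}$ and let $\mathcal U$ be its convex hull. For a probability $y$ on $\mathcal X$, put $[I,y]=\sum_n ny_n\in\mathcal U$. For $u\in\mathcal U$, let $L^u$ be the generator of a single node where class $k$ customers arrive at rate $\lambda_k+\gamma_ku_k$ and each leave at rate $\mu_k+\gamma_k$. It is reversible with respect to

$$\nu^u(n)\propto\prod_k\frac{\rho_k^{n_k}}{n_k!},\qquad \rho_k=\frac{\lambda_k+\gamma_ku_k}{\mu_k+\gamma_k}.$$

The mean field equation of [2] is

$$\dot y=yL^{[I,y]}.\tag{1}$$

Its equilibria are the laws $\bar y=\nu^{\bar u}$ with $\bar u=[I,\bar y]$. The stable ones are the local minima of the Lyapunov function

$$g(y)=\sum_ny_n\log(n!\,y_n)-\sum_k\int_0^{[I,y]_k}\log\frac{\lambda_k+\gamma_ks}{\mu_k+\gamma_k}\,ds .$$

Given an equilibrium, set $a_k=\gamma_k/(\lambda_k+\gamma_k\bar u_k)$ and $|v|_a^2=\sum_ka_kv_k^2$. Write $y=\bar y(1+f)$ and let $\|f\|$ be the norm in $L^2(\bar y)$. The Hessian of $g$ at $\bar y$ is the quadratic form $\|f\|^2-|[I,y]-\bar u|_a^2$. The equilibrium is called *regular* if this form is positive definite, that is, if for some $\sigma\in(0,1)$ and all $y$,

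$$|[I,y]-\bar u|_a\le\sigma\|f\|.\tag{2}$$

**Remark 2.1.** For fixed $\mu,\gamma$ and almost every $\lambda$, all stable equilibria are regular. Indeed, equilibria solve $\lambda_k=(\mu_k+\gamma_k)\rho_k-\gamma_k\bar u_k$, where $\bar u$ is the mean of the Erlang law with parameter $\rho$. As a function of $\log\rho$, the right side has Jacobian matrix

$$\operatorname{diag}\big((\mu_k+\gamma_k)\rho_k\big)\big(\mathrm{Id}-\operatorname{diag}(a)\operatorname{Cov}(\bar y)\big).$$

This matrix is singular whenever the Hessian is degenerate, so Sard's theorem applies.

### 2.2. Inputs and outputs

An *input* is a measurable function $u$ from a time interval to $\mathcal U$. A *response* to $u$ is a solution of the linear equation $\dot y=yL^{u(t)}$, with any initial law. The function $[I,y(\cdot)]$ is then an *output* of $u$.

The rates of the allowed transitions are bounded above and below. Hence the transition matrices $P_{s,t}$ of this equation have entries bounded below when $t-s=1$, uniformly in $u$. They therefore contract vectors of zero sum exponentially fast. By variation of constants, responses $y,y'$ to inputs $u,u'$ satisfy

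$$|y(t)-y'(t)|\le ce^{-t/c}|y(0)-y'(0)|+c\int_0^te^{-(t-s)/c}\sum_k\gamma_k|u_k(s)-u'_k(s)|\,ds.\tag{3}$$

Here and below, $|\cdot|$ is the Euclidean norm and $c$ is a positive constant that may change from line to line. Outputs are uniformly Lipschitz in time. After one unit of time, they stay at distance at least some $c_0>0$ from the complement of $\mathcal U$.

### 2.3. Networks on graphs

Let $p$ be a doubly stochastic kernel with zero diagonal on a finite or countable set of nodes. A customer moving from $x$ goes to $x'$ with probability $p(x,x')$. Two nodes are adjacent if a move between them is possible in at least one direction. The maximal degree $\Delta\ge2$ is assumed finite, and $p_*=\sup p(x,x')$.

The states $X_x(t)\in\mathcal X$ form a Feller process. Node $x$ jumps according to the rates of $L^{u_x(t)}$, where

$$u_x(t)=\sum_{x'}p(x',x)X_{x'}(t).$$

A *lattice kernel* is a kernel on some $\mathbb Z^d$ of the form $p(x,x+z)=p(z)$. Two families will be considered, and $p_*\log\Delta\to0$ along both.

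* **Nearest neighbor moves.** Here $p(e_i)=(1-b)/d$ and $p(-e_i)=b/d$ for $1\le i\le d$. The backward probability $b$ is fixed and $d\to\infty$.
* **Long range moves.** Here $p(z)\propto\varphi(z/R)$ for $z\ne0$. The *shape* $\varphi$ is a fixed continuous probability density with compact support in $\mathbb R^d$, and $R\to\infty$. The same letter denotes the associated measure.

An equilibrium $\bar y$ *persists* along a family if, for every solution $y(\cdot)$ of (1) converging to $\bar y$, the network started from independent states with law $y(0)$ satisfies

$$\sup_{t\ge0}\ \mathbb E\,\big|u_0(t)-[I,y(t)]\big|\longrightarrow0 .$$

It is *destroyed* if there is $\eta>0$ such that, far enough along the family, $\liminf_{t\to\infty}|\mathbb EX_0(t)-\bar u|\ge\eta$ for every translation invariant initial law.

**Proposition 2.1.** *Suppose that $\bar y$ persists along a family with $p_*\to0$.*

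*(i) For the above initial states and any fixed $j$, the total variation distance between the law of $(X_{x_1}(t),\dots,X_{x_j}(t))$ and $y(t)^{\otimes j}$ tends to $0$, uniformly in $t\ge0$ and in the distinct nodes $x_1,\dots,x_j$.*

*(ii) There are extreme points of the set of translation invariant stationary laws whose one-node marginals converge to $\bar y$. In particular, finitely many distinct persistent equilibria eventually give as many distinct extreme points.*

*Proof.* (i) Compare the jump rates of this vector with those of $j$ independent nodes driven by $[I,y(t)]$. They differ by at most $c\big(p_*+\sum_i|u_{x_i}(t)-[I,y(t)]|\big)$. Take expectations and use variation of constants as in (3).

(ii) Start from $y(0)=\bar y$. A limit point of the time averages of the laws is stationary and translation invariant, and under it $\mathbb E|u_0-\bar u|$ is small. This expectation is a continuous linear functional on the compact convex set of such laws, so its minimum is attained at an extreme point. Apply the argument of (i) to that extreme point and let $t\to\infty$. ∎

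## 3. Lyapunov function and tolerance

Stability for (1) concerns perturbations that are the same at all nodes. On a lattice, a perturbation passes from node to node, and some neighbors may be far from equilibrium. The property needed in that situation can be stated in terms of a single node.

Fix $T\ge1$. The *window* of an input at time $t$ is its restriction to $[t-T,t]$, shifted to $[0,T]$. Let $\mathcal G$ be a set of inputs on $[0,T]$, and call an input *admissible* if all its windows belong to $\mathcal G$. For $t\ge T$, let $\mathcal S_0(t)$ be the set of admissible inputs on $[0,t]$. Let $\mathcal S_{i+1}(t)$ be the convex hull of all outputs of elements of $\mathcal S_i(t)$.

For $\delta\in(0,1)$, the pair $(T,\mathcal G)$ is a *$\delta$-trap* for $\bar y$ if the following hold.

* **(T1)** $\mathcal G$ contains all inputs within some fixed positive uniform distance of the constant $\bar u$.
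* **(T2)** For every $v\in\mathcal S_1(3T)$ and every input $w$, the window of $(1-\delta)v+\delta w$ at time $3T$ belongs to $\mathcal G$.
* **(T3)** $\displaystyle\lim_{i\to\infty}\limsup_{t\to\infty}\sup_{u\in\mathcal S_i(t)}|u(t)-\bar u|=0$.

The *tolerance* $\delta(\bar y)$ is the supremum of the $\delta$ for which a $\delta$-trap exists, and is $0$ if there is none.

**Theorem 3.1.** *Every regular equilibrium has positive tolerance.*

The proof shows that a node damps all small signals, whatever their time dependence. It uses a storage function in the sense of Willems [18].

*Proof.* Let $y=\bar y(1+f)$ be a response to $u$, with output $v$, and put $L=L^{\bar u}$. Scalar products are taken in $L^2(\bar y)$, where $L$ is self-adjoint and is invertible on centered functions. Define

$$h(n)=\sum_ka_k(u_k-\bar u_k)(n_k-\bar u_k).$$

The derivative of $u\mapsto\nu^u$ at $\bar u$, in the direction $u-\bar u$, is $\bar yh$. Since $L^u$ is affine in $u$, differentiating $\nu^uL^u=0$ gives $\bar y(L^u-L)=-(\bar yh)L$. By reversibility,

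$$\dot f=L(f-h)+\mathcal R,$$

where $\mathcal R$ is centered and $\|\mathcal R\|\le c\,|u-\bar u|_a\|f\|$. Moreover, by (2),

$$\langle f,h\rangle=\sum_ka_k(u_k-\bar u_k)(v_k-\bar u_k)\le\sigma|u-\bar u|_a\|f\|.$$

Set $H=\langle f,(-L)^{-1}f\rangle$. Then

$$\dot H\le-2\|f\|^2+2(\sigma+c\|f\|)\,|u-\bar u|_a\|f\|.$$

So there is $f_0>0$ such that $\dot H\le|u-\bar u|_a^2-\|f\|^2$ whenever $\|f\|\le f_0$. Choose $\beta\in(0,1]$ such that $\beta H\le(1-\sigma)\|f\|^2$ for all centered $f$. Using (2) again, one gets, as long as $\|f\|\le f_0$,

$$\dot H+\beta H\le|u-\bar u|_a^2-\sigma^{-1}|v-\bar u|_a^2 .$$

Define the energy of a window by

$$E_t(u)=\int_{t-T}^te^{-\beta(t-s)}|u(s)-\bar u|_a^2\,ds .$$

If $\|f\|\le f_0$ on $[t-T,t]$, integration yields

$$E_t(v)\le\sigma E_t(u)+c_1e^{-\beta T}\|f(t-T)\|^2.\tag{4}$$

On the other hand, $E_s(u)\le\theta$ implies $\int_{s-1}^s|u-\bar u|_a\le2\sqrt\theta$. By (3), if $E_s(u)\le\theta$ for all $s\in[t_0,t]$, then

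$$\|f(t)\|\le c_2\big(\sqrt\theta+e^{-(t-t_0)/c_2}\big).\tag{5}$$

The constants $c_1,c_2$ depend neither on $T$ nor on $\theta$.

Fix $\theta>0$ with $2c_2\sqrt\theta\le f_0$. Then fix $T$ so large that $e^{-T/c_2}\le\sqrt\theta$ and $\sigma_1:=\sigma+4c_1c_2^2e^{-\beta T}<1$. Let $\mathcal G$ be the set of windows with energy at most $\theta$. Property (T1) is clear.

If $u\in\mathcal S_0(3T)$, then (5) gives $\|f\|\le2c_2\sqrt\theta$ on $[2T,3T]$, and (4) gives $E_{3T}(v)\le\sigma_1\theta$. Energy is convex and bounded. So for all $v\in\mathcal S_1(3T)$,

$$E_{3T}\big((1-\delta)v+\delta w\big)\le\sigma_1\theta+c\delta,$$

and (T2) holds for small $\delta$.

Finally, let $\theta_i=\limsup_t\sup_{u\in\mathcal S_i(t)}E_t(u)$, so that $\theta_0\le\theta$. Restriction maps $\mathcal S_i(t)$ into $\mathcal S_i(s)$ for $T\le s\le t$. If $\theta_i\le\theta$, then (5) shows that responses to elements of $\mathcal S_i(t)$ satisfy $\|f(t)\|\le c_2\sqrt{\theta_i}+o(1)$ as $t\to\infty$, uniformly. By (4) and convexity, $\theta_{i+1}\le\sigma_1\theta_i$. Hence $\theta_i\to0$, and the same bound on $f$ gives (T3). ∎

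## 4. Contours, persistence

### 4.1. Faults

The state of a node is never concentrated, but its input is. For $t\ge s$, let $v^s_x(t)$ be the output of the random input $u_x$, started at time $s$ from the Dirac mass $\delta_{X_x(s)}$.

**Lemma 4.1.** *Fix $S,\eta>0$. There are constants $r_0,c$, independent of the kernel and of the initial law, and events $F(x,s)$, called faults, with the following properties. Say that $(x,s)$ is clean if no $F(x',s)$ occurs with $x'$ within graph distance $r_0$ of $x$.*

*(i) If $(x,s)$ is clean, then for $s\le t\le s+S$,*

$$\Big|u_x(t)-\sum_{x'}p(x',x)v^s_{x'}(t)\Big|\le\eta.\tag{6}$$

*(ii) Suppose the initial states are independent with law $y(0)$. If $(x,0)$ is clean, then $|u_x(t)-[I,y(t)]|\le\eta$ on $[0,S]$, where $y$ solves (1).*

*(iii) Call two points separated if their nodes are at distance more than $3$ or their times differ by more than $S$. For pairwise separated points,*

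$$\mathbb P\Big(\bigcap_{i=1}^mF(x_i,s_i)\Big)\le q^m,\qquad q=c\,e^{-1/(cp_*)}.$$

*Proof.* Let $(\hat y_x)$ solve the system

$$\frac{d\hat y_x}{dt}=\hat y_xL^{\hat u_x},\qquad \hat u_x=\sum_{x'}p(x',x)[I,\hat y_{x'}],\qquad \hat y_x(s)=\delta_{X_x(s)},$$

which is Lipschitz for the supremum norm. Let $P^x$ denote the transition matrices for the input $\hat u_x$. They are determined by the configuration at time $s$.

The process $\mathcal M_x(t)=\delta_{X_x(t)}-\int_s^t\delta_{X_x}L^{u_x}\,dt'$ is a martingale. Variation of constants gives

$$\delta_{X_x(t)}-\hat y_x(t)=U_x(t)+\int_s^t\delta_{X_x}(L^{u_x}-L^{\hat u_x})P^x_{t',t}\,dt',\qquad U_x(t)=\int_s^td\mathcal M_x(t')P^x_{t',t}.\tag{7}$$

In particular, $U_x$ is bounded by a deterministic constant on $[s,s+S]$.

For each point $t_j$ of a finite grid of $[s,s+S]$, consider the martingale

$$Z_x^j(t)=\sum_{x'}p(x',x)\big[I,U_{x'}(t)P^{x'}_{t,t_j}\big],\qquad s\le t\le t_j.$$

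Let $F(x,s)$ be the event that some coordinate of some $Z_x^j$ exceeds $\eta'$ in absolute value. Take the mesh of the grid to be at most $\eta'$. Outside $F(x,s)$, one then has $|\sum_{x'}p(x',x)[I,U_{x'}(t)]|\le c\eta'$ throughout $[s,s+S]$. By (7), the difference $D_x=|u_x-\hat u_x|$ satisfies

$$D_x(t)\le c\eta'+c\int_s^t\sum_{x'}p(x',x)D_{x'}(t')\,dt'.$$

If $(x,s)$ is clean, this can be iterated $r_0$ times, at $x$ and at each of its neighbors. At these nodes,

$$D\le c\eta'e^{cS}+c\,(cS)^{r_0}/r_0!\,.$$

By (3), $v^s_{x'}-[I,\hat y_{x'}]$ is bounded by a constant times $\sup D_{x'}$. Taking $\eta'$ small and $r_0$ large proves (i).

For (ii), repeat the argument with $s=0$ and $\hat y_x=y$ for all $x$. Now $U_x$ contains the additional term $(\delta_{X_x(0)}-y(0))P^x_{0,t}$. The resulting event is added to $F(x,0)$.

For (iii), note that a transition changes at most two nodes, which are then adjacent, and that each node changes at a bounded rate. So each of the above martingales has jumps at most $cp_*$. Its predictable quadratic variation is at most $c\sum_{x'}p(x',x)^2\le cp_*$. Martingales attached to separated points have no common jumps.

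At each of the $m$ points, choose a martingale, a coordinate and a sign. There are at most $c^m$ choices. Stop each chosen martingale when it first exceeds $\eta'$, keep it constant outside its time interval, and let $Z$ be their sum. Its jumps are at most $cp_*$, and $\langle Z\rangle\le cmp_*$. If $\vartheta cp_*\le1$, then $\exp(\vartheta Z-\vartheta^2\langle Z\rangle)$ is a supermartingale. The initial value of $Z$, when it is nonzero, is a sum of independent centered terms, and Hoeffding's lemma gives $\mathbb Ee^{\vartheta Z(0)}\le e^{c\vartheta^2mp_*}$. Hence

$$\mathbb P\big(Z(\infty)\ge m\eta'\big)\le\exp(-\vartheta m\eta'+c\vartheta^2mp_*).$$

It remains to take for $\vartheta$ a small constant multiple of $1/p_*$. ∎

Time is now divided into steps $[l\tau,(l+1)\tau]$, and $(x,l)$ is called a fault if $F(x,l\tau)$ occurs. The distance between $(x,l)$ and $(x',l')$ is the larger of $|l-l'|$ and the graph distance between $x$ and $x'$.

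**Lemma 4.2.** *Let $0<\delta<\delta(\bar y)$. There are an integer $M$ and a step $\tau$ with the following property. Let $\varepsilon>0$, let $y(\cdot)$ solve (1) and converge to $\bar y$, and start from independent states with law $y(0)$. Then one can choose $S,\eta,r_1$, independently of the kernel, and define a random set of bad points so that:*

*(i) If $(x,l)$ is bad, then either there is a fault within distance $r_1$, or the nodes that are bad at one of the steps $l-2M,\dots,l-1$ have $p(\cdot,x)$-mass greater than $\delta$.*

*(ii) If $|u_x(t)-[I,y(t)]|>\varepsilon$ at some time of step $l$, then there is a bad point or a fault within distance $r_1$ of $(x,l)$.*

*(iii) Points at distance greater than $r_1$ are separated.*

*Proof.* Take a $\delta_1$-trap $(T,\mathcal G)$ with $\delta_1>\delta$. Put $\tau=T/M$. Choose $M$ large, and require $\eta$ to be small, so that

$$\eta+c\tau\le c_0(\delta_1-\delta),$$

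where $c$ is the Lipschitz constant of outputs.

Choose $l_0\ge3M$ such that, for $t\ge(l_0-3M)\tau$, the distance from $[I,y(t)]$ to $\bar u$ is less than half the radius in (T1). Require $\eta$ to be less than the other half, and $S\ge(l_0+1)\tau$. Call $(x,l)$ *bad* if $l\ge l_0-2M$ and the window of $u_x$ at some time of step $l$ is not in $\mathcal G$.

(i) If $l<l_0$ and $(x,0)$ is clean, then $(x,l)$ is not bad, by Lemma 4.1(ii).

Let $l\ge l_0$ and $s=(l-3M)\tau$. Suppose that $(x,s)$ is clean and that the mass in (i) equals $\delta'\le\delta$. The other nodes have admissible inputs on $[s,s+3T]$. The weighted average $v$ of their outputs therefore belongs to $\mathcal S_1(3T)$, up to a time shift.

By (6), the window of $u_x$ at any time of step $l$ is the window at time $l\tau$ of $(1-\delta')v+\delta'w+\xi$. Here $w$ is an input and $|\xi|\le\eta+c\tau$. This function equals

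$$(1-\delta_1)v+\Big[(\delta_1-\delta')\Big(v+\frac{\xi}{\delta_1-\delta'}\Big)+\delta'w\Big].$$

On this window $v$ is at distance at least $c_0$ from the complement of $\mathcal U$. So the bracket is $\delta_1$ times an input. By (T2), $(x,l)$ is not bad.

(ii) By (T3), choose $i$ and $t_1\ge T$ such that $|u(t)-\bar u|\le\varepsilon/3$ for all $t\ge t_1$ and $u\in\mathcal S_i(t)$. Take $S\ge t_1+(l_0+1)\tau$ such that $|[I,y(t)]-\bar u|\le\varepsilon/3$ for $t\ge S$. Times $t\le S$ are covered by Lemma 4.1(ii), provided $\eta\le\varepsilon$.

For $t>S$, let $s$ be the largest multiple of $\tau$ not exceeding $t-t_1$. In the absence of nearby bad points and faults, all nodes within distance $i$ of $x$ are clean at time $s$ and have admissible inputs on $[s,t]$. By (6), (3) and induction on $j\le i$, the inputs of the nodes within distance $i-j$ are within a constant times $\eta$ of $\mathcal S_j(t-s)$. For $\eta$ small, this gives $|u_x(t)-\bar u|\le2\varepsilon/3$.

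Any integer $r_1\ge r_0+i+S/\tau+3$ now satisfies (i), (ii) and (iii). ∎

### 4.2. Infinite lattices

The next lemma is a form of Toom's combinatorial argument [17]; see also [4, 9, 15]. Its stars will allow a whole group of dependent faults to be counted as one.

**Lemma 4.3.** *Let $\Psi_1,\dots,\Psi_r$ be real functions on the vertices of a finite graph. Assume that their sum is zero and that each varies by at most $A$ along an edge. Assume that the graph is built from disjoint stars by adding vertices one at a time. Each new vertex $\xi$ is joined to earlier vertices $\pi_1\xi,\dots,\pi_r\xi$, not necessarily distinct, such that*

$$\Psi_j(\pi_j\xi)\ge\Psi_j(\xi)+1 .$$

*Then every vertex lies in a connected subgraph containing $m\ge1$ centers of stars and at most $Bm$ edges, where $B=2rA+r+2$.*

*Proof.* The following is proved by induction along the construction. If $\xi_1,\dots,\xi_r$ lie in one component, then they lie in a connected subgraph with $m\ge1$ centers and $\mathsf e$ edges such that

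$$\mathsf e+\sum_j\Psi_j(\xi_j)\le Bm-(rA+2).\tag{8}$$

The lemma is the case where all the $\xi_j$ are equal.

In a star, join the $\xi_j$ to the center. The left side of (8) is then at most $r+rA$, as required.

Now consider the component of a newly added vertex $\xi$. Replace each $\xi_j$ that equals $\xi$ by $\pi_j\xi$. Each replacement increases the sum in (8) by at least one, which pays for the edge from $\xi$ to $\pi_j\xi$. So one may assume that all the $\xi_j$ are old vertices. If they lie in one old component, the induction hypothesis applies.

Otherwise they lie in exactly $s\ge2$ old components. In each of these, pick a neighbor of $\xi$ and substitute it for every $\xi_j$ lying outside that component. Apply the induction hypothesis to the $s$ resulting tuples. Since $\sum_j\Psi_j(\xi)=0$, their $s$ sums add up to at least $\sum_j\Psi_j(\xi_j)-(s-1)rA$. The $s$ subgraphs are disjoint, and they can be joined through $\xi$ by $s\le2(s-1)$ edges. Adding the $s$ inequalities gives (8). ∎

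**Proposition 4.1.** *Let $0<\delta<\delta(\bar y)$, and consider a family of lattice kernels with $p_*\log\Delta\to0$. Suppose that there are constants $r,\Lambda$ and, for each kernel, linear forms $\psi_1,\dots,\psi_r$ with zero sum such that $|\psi_j|\le\Lambda$ on the support of $p$ and*

$$p(\psi_1<1)\le\delta,\qquad p(\psi_j<0)\le\delta\quad(2\le j\le r).\tag{9}$$

*Then $\bar y$ persists.*

*Proof.* Fix $y(\cdot)$ and $\varepsilon$, and apply Lemma 4.2. With $M'=2M(r-1)+1$, define

$$\Psi_1(x,l)=-M'\psi_1(x)+(r-1)l,\qquad \Psi_j(x,l)=-M'\psi_j(x)-l\quad(j\ge2).$$

These functions have zero sum.

Let $\xi=(x,l)$ be a bad point with no fault within distance $r_1$. By Lemma 4.2(i) and (9), for each $j$ there is a bad point $\pi_j\xi=(x-z,l-i)$ with $p(z)>0$, $1\le i\le2M$ and $\psi_j(z)\ge0$. For $j=1$ one can have $\psi_1(z)\ge1$. In all cases $\Psi_j(\pi_j\xi)\ge\Psi_j(\xi)+1$.

Select a maximal set of faults with mutual distances greater than $r_1$. Starting from a bad point $\xi_0$, apply the maps $\pi_j$ repeatedly, stopping at points that are within distance $r_1$ of a fault. Time decreases, so this produces a finite graph. Join each terminal point to a selected fault within distance $2r_1$, the selected faults being treated as additional vertices. These last edges form disjoint stars, and the other vertices can be added in order of increasing time. Lemma 4.3 applies with $A=2r_1(M'\Lambda+r)$. Thus $B$, rounded up to an integer, does not depend on the kernel.

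Go around a spanning tree of the subgraph given by the lemma. For some $m\ge1$, this yields a walk from $\xi_0$ that visits $m$ pairwise separated faults. It has $2Bm$ steps, null steps being allowed, each of length at most $2r_1$.

A space-time ball of radius $2r_1$ has at most

$$D=(4r_1+1)(\Delta+1)^{2r_1}$$

points. There are thus at most $2(2D)^{2Bm}$ choices for the walk and the positions of the faults on it. Put $\chi=(2D)^{4B}q$. By Lemma 4.1(iii),

$$\mathbb P(\xi_0\text{ is bad})\le2\sum_{m\ge1}\chi^m .$$

Since $p_*\log\Delta\to0$, one has $D^jq\to0$ for every fixed $j$. By Lemma 4.2(ii),

$$\sup_{t\ge0}\mathbb P\big(|u_0(t)-[I,y(t)]|>\varepsilon\big)\le D\Big(q+2\sum_{m\ge1}\chi^m\Big)\longrightarrow0 .$$

As $\varepsilon$ is arbitrary and inputs are bounded, $\bar y$ persists. ∎

For a shape $\varphi$, define

$$\kappa(\varphi)=\inf\ \max_j\ \varphi(\psi_j\le0),$$

where the infimum is over nonempty finite families of nonzero linear forms with zero sum. The main result follows.

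**Theorem 4.1.** *For any classes, capacity and rates as in Section 2.1, let $\bar y$ be a regular equilibrium. Then $\delta(\bar y)>0$, and:*

*(i) $\bar y$ persists for nearest neighbor moves, as $d\to\infty$, whenever $0\le b<\delta(\bar y)$.*

*(ii) $\bar y$ persists for long range moves, as $R\to\infty$, whenever $\kappa(\varphi)<\delta(\bar y)$. Such shapes exist, with zero mean, in every dimension $d$ with $d+1>1/\delta(\bar y)$.*

*In both cases the conclusions of Proposition 2.1 hold.*

*Proof.* Positivity is Theorem 3.1.

(i) Take $b<\delta<\delta(\bar y)$ and an integer $r$ with $2/(r-1)\le\delta$. For large $d$, split the coordinates into groups $G_2,\dots,G_r$, each of size at most $\delta d$. Put

$$\psi_1(z)=\sum_{i=1}^dz_i,\qquad \psi_j(z)=-\sum_{i\in G_j}z_i .$$

Then $p(\psi_1<1)=b$ and $p(\psi_j<0)\le|G_j|/d$. Proposition 4.1 applies with $\Lambda=1$.

(ii) Take $\kappa(\varphi)<\delta<\delta(\bar y)$. There are forms $\psi_j$ with zero sum, and $s>0$, such that $\varphi(\psi_j\le s)<\delta$ for all $j$. For large $R$, the forms $\psi_j/(sR)$ satisfy (9) and are uniformly bounded on the support of $p$.

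For the last assertion, let $z_0,\dots,z_d$ be the vertices of a regular simplex centered at $0$. Let $\varphi$ consist of identical small symmetric bumps at these points. The forms $\psi_j=-\langle z_j,\cdot\rangle$ show that $\kappa(\varphi)\le1/(d+1)$. ∎

**Remark 4.1.** For a fixed kernel far enough along the family, the coexistence of stationary laws holds on a whole neighborhood of the rates. Indeed, the constants of Lemma 4.1 are locally uniform in the rates. A small change of the rates alters the outputs and the solution of (1) by less than $\eta$ over a time $S$. So that lemma holds for the perturbed network, with the unperturbed outputs and with $2\eta$ in place of $\eta$. The proof uses nothing else about the random process.

### 4.3. Finite networks

On a finite connected network the stationary law is unique, and persistence becomes metastability. On expanders no orientation is needed, and lifetimes are exponential in the number of nodes, as on the complete graph.

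**Theorem 4.2.** *Let $\bar y$ be regular, let $y(\cdot)$ solve (1) and converge to $\bar y$, and let $\varepsilon>0$. Start from independent states with law $y(0)$.*

*(i) Fix a kernel far enough along one of the families of Theorem 4.1. There is $c>0$ such that, on the torus $(\mathbb Z/\ell\mathbb Z)^d$ with $\ell$ large,*

$$\sup_{t\le e^{c\ell}}\mathbb E\,|u_0(t)-[I,y(t)]|\le2\varepsilon .$$

*(ii) There is $\sigma_0>0$, depending only on the node parameters and $\bar y$, such that the following holds for each large enough $\Delta$ and some $c>0$. Let $p$ be simple random walk on a connected $\Delta$-regular graph with $N$ nodes, and suppose that all its eigenvalues other than $1$ lie in $[-\sigma_0,\sigma_0]$. Then for $N$ large,*

$$\mathbb P\Big(\sup_{t\le e^{cN}}\Big|\frac1N\sum_xX_x(t)-[I,y(t)]\Big|>2\varepsilon\Big)\le e^{-cN}.$$

Random regular graphs of large fixed degree satisfy the spectral condition with probability tending to one [8].

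*Proof.* (i) Lift bad points and faults periodically to $\mathbb Z^d$, and construct the walk of Proposition 4.1. Let $m_0=\lfloor c'\ell\rfloor$. For $c'$ small, separated points on a walk of at most $4Bm_0$ steps project to separated points of the torus. Walks with $m\le m_0$ are therefore counted as before.

If $m>m_0$, the walk contains at least $m/(2m_0)$ consecutive pieces with $m_0$ of the faults each. One piece has at most $4Bm_0$ steps. The probability that such a piece starts anywhere before step $l$ is at most $2\ell^d(l+1)\chi^{m_0}$. This is negligible up to time $e^{c\ell}$ when $c$ is small.

(ii) Fix $0<\delta<\delta(\bar y)$, and take $\sigma_0=\delta/(4\sqrt M)$ with $M$ from Lemma 4.2. Let $D$ be as above and $m=\lceil ND^{-5}\rceil$. For large $\Delta$, the probability that a given step contains $m$ separated faults is at most

$$\binom Nmq^m\le(eD^5q)^m\le e^{-m}.$$

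Discard this event for the first $e^{m/2}$ steps. Each of them then contains at most $ND^{-4}$ faults. Except in the last $r_1$ of these steps, at most $ND^{-3}$ points per step are within distance $r_1$ of a fault.

By induction, each step in this range has at most $2ND^{-3}$ bad points. Indeed, the set $\mathcal B$ of nodes that are bad at one of the previous $2M$ steps has size at most $4MND^{-3}\le\delta N/2$. The spectral bound gives

$$\sum_x\big(p(x,\mathcal B)-|\mathcal B|/N\big)^2\le\sigma_0^2|\mathcal B|.$$

So at most $4\sigma_0^2|\mathcal B|/\delta^2\le ND^{-3}$ nodes have $p(x,\mathcal B)>\delta$, and Lemma 4.2(i) completes the induction.

By Lemma 4.2(ii), at any time up to $e^{cN}$, at most $3ND^{-2}$ nodes have $|u_x(t)-[I,y(t)]|>\varepsilon$. The result follows since $\sum_xu_x=\sum_xX_x$. ∎

## 5. Invasion, critical dimension

### 5.1. A two-class network

As in the example of [2], take $K=2$, $A_1=1$ and $A_2=C$. For $\alpha\in(0,1)$ and a large integer $J$, let $\mathcal N(\alpha,J)$ be the network with

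$$C=J^3,\quad\lambda_1=J^2,\quad\gamma_1=\frac1J,\quad\mu_1=1-\frac1J,\qquad\lambda_2=1,\quad\gamma_2=0,\quad\mu_2=e^{-J^2-(1-\alpha)J}.$$

Denote by $-1$ the state with a class 2 customer, and label the other states by $n_1$. Then $L^u$ is a birth and death generator on $\{-1,0,\dots,C\}$. It depends on $u$ only through the class 1 arrival rate

$$\rho=J^2+u_1/J\le2J^2 .$$

Responses are stochastically increasing in $u_1$ and in the initial law. In this section, $\bar y$ is the equilibrium with the largest $\bar u_1$.

**Lemma 5.1.** *Fix an integer $M\ge2$ and $0<\varepsilon<\alpha$ with $\alpha+3\varepsilon<1$. Put $\tau=1/(J^2\mu_2)$. For $J$ large, the following hold, where $v$ is any output of an input $u$ starting at time $0$.*

*(i) $\bar y$ is regular, $\bar u_1>J^2$ and $\delta(\bar y)\ge\alpha-\varepsilon$.*

*(ii) For $t\ge\tau$, $v_1(t)\le2J^2+1$. If moreover $u_1\le3J^2$ on $[t-\tau,t]$, then $v_1(t)\le(1+\varepsilon)J^2$.*

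*(iii) If $u_1\le(1-\alpha-\varepsilon)J^2$ on $[0,\tau]$, then $v_1\le\varepsilon J^2$ on $[\tau,(M+1)\tau]$. If the initial state is $-1$, then $v_1\le\varepsilon J^2$ on $[0,(M+1)\tau]$ for any input.*

*Proof.* (i) Let $G(s)$ be the stationary mean of $n_1$ under the constant input $u_1=s$, and put $s_0=(1-\alpha+\varepsilon)J^2$. For $s\in[s_0,C]$, the weight $1/\mu_2$ of state $-1$ is at most $e^{\rho-\varepsilon J}$. Also $C$ is much larger than $\rho$. Hence the mean and the variance of $n_1$ are both $\rho+o(1)$, uniformly in $s$. So $G$ maps $[s_0,C]$ into $(J^2,C]$, and

$$G'(s)=\frac{\operatorname{Var}(n_1)}{J\rho}=\frac{1+o(1)}J .$$

It has a unique fixed point in this interval, which is $\bar u_1$. At that point $a_1\operatorname{Var}(n_1)=G'(\bar u_1)<1$ and $a_2=0$. The Cauchy–Schwarz inequality then gives (2).

Let $\mathcal G$ consist of the windows on which $u_1\ge s_0$. Property (T1) is clear. By monotonicity, if $T$ is large, outputs of admissible inputs satisfy $v_1\ge J^2$ after time $T$. This gives (T2) with $\delta=\alpha-\varepsilon$. Again by monotonicity, as $t\to\infty$, the values $u_1(t)$ for $u\in\mathcal S_i(t)$ approach the interval between the iterates $G^i(s_0)$ and $G^i(C)$, uniformly. Together with (3), this gives (T3).

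(ii) This follows from $\dot v_1\le\rho(t)-v_1$ and $v_1\le C$.

(iii) By monotonicity, one may assume $u_1=(1-\alpha-\varepsilon)J^2$ on $[0,\tau]$, so that $e^{-\rho}=\mu_2e^{\varepsilon J}$. Until it visits $-1$, the node is dominated by an infinite server queue with load $\rho$. Starting from at most $C$ customers, that queue is empty at time $J-1$ with probability at least $e^{-\rho}/2$. From $0$, the node reaches $-1$ within one unit of time with probability at least $1/(2J^2)$.

Repeat this trial $\lfloor\tau/J\rfloor$ times. The probability of not visiting $-1$ before time $\tau$ is at most $\exp\big(-e^{\varepsilon J}/(8J^5)\big)$. Once in $-1$, the node leaves within time $(M+1)\tau$ with probability at most $(M+1)/J^2$. In both cases of (iii), therefore,

$$v_1\le C(M+2)/J^2\le\varepsilon J^2 .\qquad∎$$

This network is multistable. Indeed, $G$ and $G'$ are $o(1)$ on $[0,(1-\alpha-\varepsilon)J^2]$, which gives a second regular equilibrium.

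### 5.2. Growth of a droplet

The next proof combines growth estimates by half-spaces, as in threshold growth models [11], with the usual comparison to oriented percolation [6].

**Proposition 5.1.** *Let $\alpha,\varepsilon,M,J$ be as in Lemma 5.1. Let $\varphi$ be a shape on $\mathbb R^d$, and suppose that for some $\zeta\in\mathbb R^d$,*

$$\max_{1\le i\le M}\ \varphi\{z:\langle z-i\zeta,e\rangle>0\}>\alpha+3\varepsilon\quad\text{for every unit vector }e.\tag{10}$$

*Then $\bar y$ is destroyed for long range moves with shape $\varphi$.*

*Proof.* Apply Lemma 4.1 with $S=(M+1)\tau$ and $\eta=1$. Call $(x,l)$ *low* if the first coordinate of $u_x$ is at most $(1-\alpha-\varepsilon)J^2$ throughout $[l\tau,(l+1)\tau]$.

*A local rule.* Let $l\ge M$, and suppose that $x$ and its neighbors are clean at time $(l-M)\tau$. By (6) and Lemma 5.1(ii), the class 1 inputs of these neighbors are at most $3J^2$ during steps $l-1$ and $l$. So their class 1 outputs are at most $(1+\varepsilon)J^2$ during step $l$. For a neighbor that was low at one of the steps $l-M,\dots,l-1$, Lemma 5.1(iii) improves this to $\varepsilon J^2$.

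If such neighbors have mass at least $\alpha+3\varepsilon$, then (6) bounds the class 1 input of $x$ by $(1-\alpha-2\varepsilon)J^2+1$. Hence $(x,l)$ is low.

*Growing balls.* By compactness, (10) remains true with the sets $\{\langle z-i\zeta,e\rangle>2s\}$, for some $s>0$ and with a uniform margin. For large $R$ it then also holds for the law of $z/R$ under $p$, uniformly in $e$.

Let $Q$ bound $|z-i\zeta|^2$ for $i\le M$ and $z$ in the support of $\varphi$. Choose $\varrho_0\ge\max(Q/(2s),\,s+\sqrt Q)$. Let $B_l$ be the closed ball with center $l\zeta$ and radius $\varrho_l=\varrho_0+ls/M$.

Consider a point $l\zeta+te\in B_l$, with $0\le t\le\varrho_l$ and $l\ge M$. If $z$ is in the support of $\varphi$ and $\langle z-i\zeta,e\rangle>2s$, then

$$|te-(z-i\zeta)|^2\le t^2-4ts+Q\le(\varrho_l-s)^2 .$$

The last inequality is checked at $t=0$ and $t=\varrho_l$, and follows in between by convexity. Thus $l\zeta+te-z\in B_{l-i}$.

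Fix an integer $l_1\ge M/s$. For $a\in\mathbb R^d$ and a step $l'$, say that $(a,l')$ is *occupied* if $(x,l'+l)$ is low for all $0\le l<M$ and all nodes $x\in R(a+B_l)$. By the local rule and induction, this property then extends to all $l<2l_1+M$, unless there is a fault in a certain space-time box attached to $(a,l')$. This box has spatial side $O(R)$ and bounded duration.

Since $B_{l_1+l}$ contains $l_1\zeta\pm e_1+B_l$, an occupied point whose box has no fault makes both points $(a+l_1\zeta\pm e_1,\,l'+l_1)$ occupied.

*Percolation.* Fix $a$, and associate with $(i,i')\in\mathbb N^2$ the point

$$\big(a+(i+i')l_1\zeta+(i-i')e_1,\ (i+i')l_1\big).$$

Call the site $(i,i')$ *open* if the box of this point has no fault. Among any $m$ sites, at least $m/c$ have mutually separated boxes, with $c$ independent of $R$. By Lemma 4.1(iii), these $m$ sites are all closed with probability at most $\bar q^{\,m}$, where

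$$\bar q=(cR^dq)^{1/c}\longrightarrow0\qquad(R\to\infty).$$

Suppose that $(0,0)$ is open but is not joined to $(i,i)$ by an open oriented path. Then the boundary of its oriented cluster in $\{0,\dots,i\}^2$ contains a dual path from the left or top side to the bottom or right side, with the cluster on its right. If this path has $j$ steps, it starts within distance $j$ of the diagonal. There are thus at most $2j3^j$ such paths. At least half of the steps go east or south. Each of those has a closed site on its left, and no site is counted more than twice. So, uniformly in $i$, the connection fails with probability at most

$$\omega(R)=\bar q+\sum_{j\ge1}2j3^j\,\bar q^{\,j/4}\longrightarrow0 .$$

*Seeds.* Say that there is a *seed* at $a$ if all nodes of $\bigcup_{l<M}R(a+B_l)$, and all their neighbors, are in state $-1$. Suppose there is a seed at $a$ at time $0$ and that $(0,0)$ is open. Then $(a,0)$ is occupied, by (6) and the second part of Lemma 5.1(iii). Starting from a seed, it follows that for each $l$, with probability at least $1-\omega(R)$, all nodes within distance $R\varrho_0$ of $R(a+l\zeta)$ are low at step $l$.

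Now start from any law and fix a large $l$. At each time $l'\tau$, for $1\le l'\le l$, look for a seed at $-(l-l')\zeta$. A seed is produced by finitely many service completions and class 2 arrivals. So each trial succeeds with a conditional probability bounded below, independently of $l$ and $l'$. The Markov property at the first success gives

$$\liminf_{l\to\infty}\mathbb P\big((0,l)\text{ is low}\big)\ge1-\omega(R).$$

For a translation invariant initial law, $\mathbb EX_0(t)=\mathbb Eu_0(t)$. For large $R$, the upper limit of its first coordinate is therefore at most $(1-\alpha)J^2$, whereas $\bar u_1>J^2$. ∎

**Theorem 5.1.** *Consider the regular equilibrium $\bar y$ of $\mathcal N(\alpha,J)$, under long range moves.*

*(i) Fix a shape $\varphi$ and $\alpha\in(0,1)$. For $J$ large, $\bar y$ persists if $\alpha>\kappa(\varphi)$ and is destroyed if $\alpha<\kappa(\varphi)$. In particular, for no shape can $\kappa(\varphi)$ be replaced by a smaller number in Theorem 4.1(ii).*

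*(ii) Let $d_0\ge2$ and $1/(d_0+1)<\alpha<1/d_0$. For every sufficiently large $J$, the equilibrium $\bar y$:*

* *persists for some shape in each dimension $d\ge d_0$;*
* *is destroyed for every shape in dimension $d<d_0$;*
* *is destroyed for every shape with $\varphi(z)=\varphi(-z)$, in every dimension.*

*Proof.* (i) If $\alpha>\kappa(\varphi)$, take $\varepsilon<\alpha-\kappa(\varphi)$ and apply Lemma 5.1(i) and Theorem 4.1.

If $\alpha<\kappa(\varphi)$, take $\varepsilon$ small, so that $\alpha+3\varepsilon<\kappa(\varphi)$. Let $W$ be the compact set of unit vectors $e$ such that $\varphi\{\langle z,e\rangle>0\}\le\alpha+3\varepsilon$. Its convex hull does not contain $0$. Otherwise a relation $\sum_jc_jw_j=0$, with $c_j>0$ and $w_j\in W$, would give forms $-c_j\langle w_j,\cdot\rangle$ contradicting the definition of $\kappa$. So there is $\zeta_0$ with $\langle\zeta_0,e\rangle\le-2$ on $W$.

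Put $\zeta=t\zeta_0$ with $t>0$ small. On the compact set of unit vectors with $\langle\zeta_0,e\rangle\ge-1$, (10) holds with $i=1$. For the other unit vectors it holds with $i=M$, once $Mt$ exceeds the radius of the support of $\varphi$. Proposition 5.1 applies. The last assertion follows because $\delta(\bar y)\ge\alpha-\varepsilon$, and $\alpha-\varepsilon$ can be taken arbitrarily close to $\kappa(\varphi)$.

(ii) Take $M=2$ and $\varepsilon$ such that $\alpha-\varepsilon>1/(d_0+1)$ and $\alpha+3\varepsilon<1/d_0$. Choose $J$ by Lemma 5.1. This choice involves neither the dimension nor the shape. Persistence for $d\ge d_0$ is then given by Theorem 4.1(ii).

By Rado's centerpoint theorem [13], any probability measure on $\mathbb R^d$ admits a point $\zeta$ such that every closed half-space containing $\zeta$ has mass at least $1/(d+1)$. If $d<d_0$, this gives (10) with $i=1$. If $\varphi$ is symmetric, (10) holds with $\zeta=0$, since $1/2\ge1/d_0$. ∎
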